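# The best constant scaling factor for Regula Falsi at a multiple root

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Illinois method of Fernández-Díaz and Menéndez-Pérez modifies Regula Falsi with a constant scaling factor $G$, which they set to 0.1 by experiment. We study how far a better choice can improve it at a sign-changing root of integer multiplicity $m\ge2$. The measure is the worst-case linear rate $\rho_m(G)$ of the approximations, in exact arithmetic. With $G_m=(m-1)^{m-1}/m^m$, we prove that $G_m/2\le\inf_G\rho_m(G)^{m-1}\le G_m$ and that both bounds are sharp. For $m\le11$ the unique best constant is $G_m$. For $m\ge150$ this constant is not optimal, and as $m\to\infty$ both the infimum and the constants that approach it are asymptotic to $G_m/2$. Consequently, some constant beats the rate of bisection if and only if $m\le4$. We also prove that no method whose factors are at least $\Gamma$ has a rate below $\Gamma^{1/(m-1)}$, and we give a formula, depending on $m$, that attains this rate.

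*Keywords:* Modified Regula Falsi; Illinois method; Multiple roots; Lower bounds

## 1. Introduction

Regula Falsi solves $f(x)=0$ without derivatives and keeps the root bracketed, but it is slow. The usual remedy is to multiply the ordinate of the retained end by a scaling factor. The Illinois method [3] uses $1/2$. The Pegasus method [4] and the methods of Anderson and Björck [1] and Ford [6] compute the factor from function values. The analyses in those works concern simple roots.

Fernández-Díaz and Menéndez-Pérez [5] gave a common framework for these Scaling Factor Regula Falsi (SFRF) methods. For multiple roots they proposed the generalized Illinois method, whose factor is a constant $G\in(0,1)$. Their routine GIll01 uses $G=0.1$, and their routine ABI01 switches to it when convergence is slow. They report a performance similar to bisection, which deteriorates as the multiplicity grows. This leaves open which constant is best and how fast it can be.

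Exact linear rates at multiple roots are known for the unbracketed secant method [2]; see also [10]. The closest analysis we know is that of Ho et al. [7]. They prove linear convergence of gradient descent at degenerate minima, with step sizes that grow geometrically and slowly enough. Consecutive modified steps behave like such a descent, and the exponent in Corollary 1 below is the analogue of theirs. For small $G$, however, the iterates keep crossing the root, and each crossing resets the scaling. These crossings decide which constant is best.

In this work the root changes the sign of $f$ and has integer multiplicity $m\ge2$. We measure the error of the newest approximation in exact arithmetic. Put

$$q=m-1,\qquad G_m=\frac{q^q}{m^m},\qquad C_m=G_m^{1/q}.$$

We first show that factors bounded below by $\Gamma$, which is the hypothesis of the convergence theory in [5], cannot give a rate better than $\Gamma^{1/q}$. An explicit formula using $m$ attains this rate, and it is constant exactly when $\Gamma\ge G_m$.

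We then construct self-similar cycles to prove that the best worst-case rate $\rho_m^*$ of a constant factor satisfies

$$\tfrac12G_m\le(\rho_m^*)^q\le G_m .$$

The upper bound is an equality for $m\le11$ and is strict for $m\ge150$. The lower bound is asymptotically exact. We do not find the exact optimum for an individual $m\ge12$.

## 2. The framework at a multiple root

We consider the class $\mathcal F_m$ of functions

$$f(x)=\pm\operatorname{sign}(x-\alpha)\,|x-\alpha|^m g(x),\qquad x\in[a,b],\quad a<\alpha<b,$$

with $g$ continuous and positive. We write $M=\max g/\min g$.

The state of an SFRF method consists of the newest point $x_n$, the retained end $y_n$, and an ordinate $\tilde f_n$ assigned to $y_n$. Initially $\{x_0,y_0\}=\{a,b\}$ and $\tilde f_0=f(y_0)$.

**Algorithm 1.** Step $n$ of an SFRF method [5], without tolerances.

(i) Let $x_{n+1}$ be the zero of the chord through $(x_n,f(x_n))$ and $(y_n,\tilde f_n)$. Stop if $f(x_{n+1})=0$.

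(ii) (Inversion) If $f(x_{n+1})f(x_n)<0$, put $(y_{n+1},\tilde f_{n+1})=(x_n,f(x_n))$.

(iii) (Modified step) Otherwise put $(y_{n+1},\tilde f_{n+1})=(y_n,\gamma_n\tilde f_n)$, where $0<\gamma_n\le1$.

Each step costs one function evaluation.

**Definition.** The *rate* of a run that does not stop is $\limsup e_n^{1/n}$, where $e_n=|x_n-\alpha|$. This is the root-convergence factor of [9]. For the constant factor $G$, we denote by $\rho_m(G)$ the supremum of the rates over $\mathcal F_m$, and we put $\rho_m^*=\inf_{0<G<1}\rho_m(G)$.

Smaller rates are better, and bisection has worst-case rate $1/2$. We will use that $G_m=\max_{0\le u\le1}u(1-u)^q$ decreases with $m$, that $C_m$ increases with $m$, and that

$$\frac1{\mathrm e m}<G_m<\frac1{\mathrm e q}.\tag{1}$$

The iteration is simplest in the variables

$$d_n=|y_n-\alpha|,\qquad t_n=\frac{e_n}{d_n},\qquad w_n=\frac{|\tilde f_n|}{d_n},\qquad u_n=\frac{g(x_n)e_n^q}{w_n}.$$

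We also write $p(t)=t/(1+t)$ and $\lambda_n=g(x_{n+1})/g(x_n)$.

**Lemma 1.** *The run stops at step $n$ if $u_n=1$. If $u_n<1$, the step is modified, $d_{n+1}=d_n$, $w_{n+1}=\gamma_nw_n$, and*

$$\frac{e_{n+1}}{e_n}=\frac{1-u_n}{1+u_nt_n},\qquad p(t_{n+1})=(1-u_n)p(t_n),\qquad u_{n+1}=\frac{\lambda_nu_n}{\gamma_n}\Big(\frac{e_{n+1}}{e_n}\Big)^q.\tag{2}$$

*If $u_n>1$, the step is an inversion, $d_{n+1}=e_n$, $w_{n+1}=u_nw_n$, and*

$$t_{n+1}=\frac{u_n-1}{1+u_nt_n},\qquad p(t_{n+1})=\Big(1-\frac1{u_n}\Big)(1-p(t_n)),\qquad u_{n+1}=\lambda_nt_{n+1}^q.\tag{3}$$

**Proof.** After a translation and reflections, the chord joins $(e_n,u_nw_ne_n)$ and $(-d_n,-w_nd_n)$. Its zero is $e_n(1-u_n)/(1+u_nt_n)$. The rest follows by substitution. □

In particular, after a modified step,

$$u_{n+1}\le\lambda_n\,\frac{u_n(1-u_n)^q}{\gamma_n}\le\lambda_n\frac{G_m}{\gamma_n}.\tag{4}$$

For $m=2$ and a constant factor $G$, the limiting form of (2) is the logistic map $u\mapsto u(1-u)/G$ [8].

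**Lemma 2.** *Suppose that $\gamma_n\ge\Gamma>0$ and that there are infinitely many inversions. Then both ends of the bracket tend to $\alpha$, and eventually no three consecutive steps are inversions.*

**Proof.** The ends converge monotonically to limits $\ell\le\alpha\le r$. Suppose that $\ell<r$. A step following an inversion uses true ordinates, so the points it produces tend to the zero of the chord over $[\ell,r]$. These points lie outside $(\ell,r)$. Hence that zero is $\ell$ or $r$, and one of the two equals $\alpha$, say $\ell=\alpha<r$.

Infinitely many inversions have $x_n<\alpha<x_{n+1}$. Along them $e_n\to0$ and $t_n\to0$, and $u_n$ is bounded, by (3) or (4) applied to the previous step. Thus $e_{n+1}<u_ne_n\to0$, contradicting $e_{n+1}\ge r-\alpha$.

Now let steps $n-1$ and $n$ be inversions, with $\lambda_{n-1},\lambda_n\le1.2$. By (3), $t_{n+1}<\min(u_n-1,1/t_n)$. If $u_n\le3/2$, then $u_{n+1}<0.6$. Otherwise $u_{n+1}<1.2\,t_n^{-q}\le1.44/u_n<1$. □

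## 3. Rates for scaling factors bounded below

**Theorem 1.** *Let $f\in\mathcal F_m$ and let the factors be chosen in any way in $[\Gamma,1]$, with $\Gamma>0$. Every run that does not stop has rate at least $\Gamma^{1/q}$.*

**Proof.** Lemma 1 gives $w_n\ge\Gamma^nw_0$. If the rate were smaller than $\Gamma^{1/q}$, then $u_n$ would tend to zero geometrically. All late steps would be modified, $d_n$ would be eventually constant, and by (2) $p(t_n)$ would have a positive limit. Then $e_n$ would not tend to zero, a contradiction. □

To attain the bound we use the parameter $\xi=f(x_{n+1})/f(x_n)$ of [5] and the factor

$$\gamma=\max\{\Gamma,\ \xi^{1-1/m}-\xi\}.\tag{5}$$

For $m=1$ and $\Gamma=0.1$ this is the truncated Anderson–Björck factor of [5, Eq. (40)]. The use of $m$-th roots of function values is classical [10].

**Theorem 2.** *Let $0<\Gamma<1$ and $f\in\mathcal F_m$. With the factor (5), every run that does not stop has rate exactly $\Gamma^{1/q}$.*

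**Proof.** We have $\xi^{1-1/m}-\xi=z^q(1-z)$ with $z=\xi^{1/m}$, so $\gamma_n\le\max(\Gamma,G_m)<1$. If there are finitely many inversions, then eventually $u_n<1$ and $w_n\to0$, so $e_n\to0$. Otherwise $e_n\to0$ by Lemma 2. Hence $\lambda_n\to1$.

At a modified step let $z_n=e_{n+1}/e_n$. Then $\xi^{1/m}=z_n+o(1)$, so

$$\gamma_n=(1+o(1))\max\{\Gamma,z_n^q(1-z_n)\}.$$

Since $u_n\le1-z_n$, formula (2) gives $u_{n+1}\le1+o(1)$.

An inversion that follows a modified step therefore has $u_n=1+o(1)$. By (3), $t_{n+1}$ and $u_{n+1}$ are then $o(1)$, and the next step is modified. By Lemma 2, all late inversions are of this kind. Since modified steps decrease $t_n$, we obtain $t_n\to0$. This is also clear when there are finitely many inversions. Thus $z_n=1-u_n+o(1)$ at modified steps.

Call a step *exceptional* if it is an inversion or has $\gamma_n>\Gamma$. In the second case $\gamma_n=z_n^qu_n+o(1)$. Hence $u_n\ge\Gamma-o(1)$ and $u_{n+1}=1+o(1)$, and then $u_{n+2}=o(1)$ by (2) or (3).

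So every late exceptional step has $u_n\ge\Gamma/2$, and one of $u_{n+1},u_{n+2}$ is $o(1)$. A modified step multiplies $u$ by at most $M/\Gamma$. It follows that the exceptional steps have density zero.

Each exceptional step multiplies $w_n$ by a bounded factor, and every other step multiplies it by $\Gamma$. Hence $\limsup w_n^{1/n}\le\Gamma$. As $u_n$ is bounded, $e_n^q=O(w_n)$. Theorem 1 gives the reverse inequality. □

**Corollary 1.** *For a constant factor $G\ge G_m$, every run on $f\in\mathcal F_m$ that does not stop has rate $G^{1/q}$. If $G>G_m$, it has only finitely many inversions.*

**Proof.** For $\Gamma=G\ge G_m$, the factor (5) is constant. If $G>G_m$, then (4) shows that every late modified step is followed by another, and Lemma 2 excludes infinitely many inversions. □

For $G>G_m$, then, one end of the bracket eventually stays fixed, although the approximations converge. The claim in [5, Theorem 2] that the radius tends to zero needs further hypotheses, and we do not use it.

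From now on the factor is a constant $G$, and we write

$$U=G_m/G,\qquad \sigma=G^{1/q},\qquad C=C_m .$$

**Theorem 3.** *If $1<U<2$, then*

$$\rho_m(G)^q\le G\exp\left(\frac{\log^2(U/G)}{q\log\frac1{U-1}}\right).$$

**Proof.** With finitely many inversions, $e_n^q=O(G^n)$. Otherwise choose $\lambda>1$ such that $\eta=\lambda(\lambda U-1)^q<1$. By Lemma 2, eventually any two values of $g$ on the bracket have quotient at most $\lambda$.

A late inversion $n$ that follows a modified step has $u_n\le\lambda U$ by (4), so $t_{n+1}<\lambda U-1$. As long as only modified steps follow, $u_{n+1+j}\le\eta G^{-j}$. There are thus more than $k_0=\log\eta/\log G>0$ modified steps before the next inversion.

By Lemma 2 and induction, all late inversions are of this kind, and their upper density is at most $1/k_0$. Each multiplies $w_n$ by at most $\lambda U$ instead of $G$. Hence

$$\limsup e_n^{q/n}\le\limsup w_n^{1/n}\le G(\lambda U/G)^{1/k_0}.$$

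Let $\lambda\to1$ and use $\log(1/G)\le\log(U/G)$. □

## 4. Cycles of the generalized Illinois method

In this section $f(x)=\operatorname{sign}(x)|x|^m$.

**Definition.** A *cycle of length $\ell$ and contraction $\theta$* is a state with true ordinates that, after $\ell$ steps, becomes the same state with abscissae multiplied by $\pm\theta$, again with true ordinates.

By homogeneity a cycle repeats forever, and so $\rho_m(G)\ge\theta^{1/\ell}$. Both ends of the bracket converge at this rate.

Start with true ordinates and $d_0=1$. After $j$ modified steps we have $u_j=t_j^q/G^j$. The next step is modified if $t_j<\sigma^j$, and then $t_{j+1}=\phi_j(t_j)$, where

$$\phi_j(t)=t\,\frac{G^j-t^q}{G^j+t^m}.$$

Along any fixed pattern of steps, $t_n$ is a non-constant rational function of $t_0$. Hence only countably many initial ratios lead to a stop, and Theorem 1 gives

$$\rho_m(G)\ge\sigma.\tag{6}$$

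Put $s_0=m^{-1/q}$ and $s_1=(2m)^{-1/q}$. Note that $C=s_0q/m$.

**Lemma 3.** *The function $\phi_j$ vanishes at $0$ and $\sigma^j$. It increases up to a point $c_j\in(s_1\sigma^j,s_0\sigma^j)$ and decreases on $[c_j,\sigma^j]$. Its maximum $T_{j+1}$ satisfies*

$$T_{j+1}^q(1+T_{j+1})=G_mG^j,\qquad\text{so that}\quad T_{j+1}<C\sigma^j.\tag{7}$$

*If $0<t_j\le c_j$, then*

$$t_{j+1}\ge\frac qm t_j,\qquad u_j<\frac1m,\qquad u_j\le\frac{u_{j+1}}{mU}.\tag{8}$$

**Proof.** The value $y=\phi_j(t)$ satisfies $t-y=(1+y)t^m/G^j$. Differentiating, $y'$ has the sign of

$$1-m(1+y)t^q/G^j=my/t-q.$$

The quotient $y/t$ decreases strictly from 1 to 0. So there is one critical point, where $T_{j+1}=(q/m)c_j$ and $m(1+T_{j+1})c_j^q=G^j$. This gives (7), the bounds on $c_j$, and the first two inequalities in (8). For the third, $u_{j+1}/u_j\ge(q/m)^q/G=mU$. □

Let $\psi_j:[0,T_{j+1}]\to[0,c_j]$ be the inverse of the increasing branch. For $j\ge1$, formula (7) reads $T_j^q=UG^j/(1+T_j)$. Hence $T_j>c_j$ if $U>1$, and $T_j>\sigma^j$ if $U>2$. By (3), an inversion from $t_k=T_k$ gives a new ratio $t'$ with

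$$p(t')=1-p(T_k)-1/U.\tag{9}$$

### 4.1. Cycles with one inversion

Let $\kappa=m^2/(m^2-m-1)$.

**Lemma 4.** *Let $k\ge1$ and suppose that*

$$(1+\kappa)\,p(C\sigma^{k-1})+1/U\le1.\tag{10}$$

*Then there is a cycle of length $k+1$ whose contraction satisfies $\theta^q(1-\theta)>G^k$.*

**Proof.** By (7) and (10), $U>1+T_k$, so $T_k>\sigma^k$. For $t\in[\sigma^k,T_k]$ put $t_k=t$ and $t_j=\psi_j(t_{j+1})$ for $j=k-1,\dots,0$. This is possible because $c_j<T_j$ for $j\ge1$. By (8), $u_{k-i}<m^{-i}$, so

$$\prod_{j<k}(1-u_j)\ge\Big(1-\frac1m\Big)\Big(1-\sum_{i\ge2}m^{-i}\Big)=\frac1\kappa .$$

Hence $p(t_0)\le\kappa p(t)$ by (2).

Let $t'$ be the ratio given by (3) after step $k$. At $t=\sigma^k$ we have $t'=0<t_0$. At $t=T_k$, (9) and (10) give $p(t')\ge\kappa p(T_k)\ge p(t_0)$. By continuity, $t'=t_0$ for some $t$. This is a cycle with $\theta=t$.

Finally, $t'=t_0>t$ gives $u_k=(1+t_0)/(1-t_0t)>1/(1-t)$. Since $G^k=t^q/u_k$, the inequality follows. □

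### 4.2. Two explicit families

The map $\phi_0$ does not depend on $G$. For $0<s<1$ put $t=\phi_0(s)$, $\tau=\phi_0(t)$, and

$$A(s)=\frac{t^q(1-st)}{1+s},\qquad B(s)=\frac{\tau^q(s-\tau)}{1+s}.$$

**Lemma 5.**

(a) *If $G=A(s)$, there is a cycle of length 2 and contraction $\phi_0(s)$.*

(b) *If $G\le B(s_0)$, then $\rho_m(G)>C$.*

(c) *If $m\ge12$, then $B(s_0)>2^{-q}$.*

**Proof.** (a) Start from the ratio $s$. After one modified step, $u=(1+s)/(1-st)$, and (3) returns the ratio $s$.

(b) Since $B(s)\to0$ as $s\to0$, we have $G=B(s)$ for some $s\le s_0$. Start with $e=1$ and $d=s$. An inversion gives the ratio $t$, with $d=1$. A modified step gives the ratio $\tau$, with $u=(1+s)/(s-\tau)$. A second inversion returns the ratio $1/s$. This cycle has length 3 and contraction $\tau/s$.

On $(0,s_0]$ we have $\phi_0(x)/x\ge q/(m+s_0)>q/(m+1)$. Also $s_0<m/(m+1)$, because $(1+1/m)^q<m$. Hence

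$$C<q/(m+1),\tag{11}$$

and $\tau/s>C^2>C^3$.

(c) Take $s=s_0$ and $y=t^q=G_m(1+s_0/m)^{-q}$. By (1), $1/(\mathrm e^2m)\le y\le1/(\mathrm eq)$. Since $\tau/t\ge1-2y$, we have $\tau^q\ge y(1-2qy)$. This concave function of $y$ exceeds $0.097/m$ at both ends of the interval, so $\tau^q>0.097/m$.

Moreover $s_0>0.797$ for $m\ge12$, and therefore

$$\frac{s_0-\tau}{1+s_0}>\frac{s_0-t}{1+s_0}=\frac{s_0}{m+s_0}>\frac{0.747}m .$$

Thus $B(s_0)>1/(14m^2)>2^{-q}$. □

For example, take $f(x)=x|x|$, $G=A(1/2)=3/25$, $y_0=-1$ and $x_0=1/2$. The next points are $1/5$ and $-1/10$, which reproduce the bracket multiplied by $-1/5$.

### 4.3. Long cycles with two inversions

When $U>2$, an inversion can land farther from the root than the point it came from. The next construction measures the cost of this. Put

$$D=(G_m/2)^{1/q}=\frac qm s_1,\qquad \varepsilon=\frac{CG_m}{\sigma^2},\qquad W=\frac U{1+\varepsilon}-1 .$$

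**Lemma 6.** *Let $m\ge12$, $U>2$, $\sigma\ge1/2$ and $W\ge1/(D\sigma^2)$. Then there is a cycle of length $m$ with contraction $\theta>DGW$.*

**Proof.** Let $k=q-1$, and let $j$ be the largest integer with $s_1\sigma^jW\ge1$. The hypothesis gives $j\ge2$. Also $j<k$, because $\sigma^kW<\sigma^kU=G_m/\sigma<1$.

For $t\in[\sigma^k,T_k]$ put $t_k=t$, and go backwards by $t_i=\psi_i(t_{i+1})$, except at $i=j$. There we take the preimage on the decreasing branch, $t_j\in[c_j,\sigma^j)$. All these preimages exist and depend continuously on $t$, since $T_i>\sigma^i$ for $i\ge1$.

By (8), $u_{j-i}<(2m)^{-i}$ for $1\le i\le j$. In particular $t_0^q<1/(4m^2)<G_m/2<T_1^q$, so $s=\psi_0(t_0)$ is defined. Again by (8), $s^q\le(m/q)^qt_0^q<\mathrm e/(4m^2)$.

Passing from $s$ to $t_0$ multiplies the ratio by at least $1-2s^q$. Passing from $t_i$ to $t_{i+1}$ multiplies it by at least $1-2u_i$. Therefore

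$$\frac{t_j}s\ge1-\frac2{2m-1}-\frac{\mathrm e}{2m^2}\ge1-\frac{1.2}m,$$

and so

$$\frac1W\le s_1\sigma^j<s<\frac{\sigma^j}{1-1.2/m}.\tag{12}$$

Start with $e=1$ and $d=s$. An inversion gives the ratio $t_0$, with $d=1$, and $k$ modified steps lead to $t_k=t$. Let $t'$ be the next ratio given by (3).

At $t=\sigma^k$ we have $st'=0$. At $t=T_k$ we have $p(T_k)<C\sigma^{k-1}=\varepsilon/U$. Then (9) gives $p(t')>1-(1+\varepsilon)/U=p(W)$, so $st'>1$ by (12). Hence $t'=1/s$ for some $t$, which gives a cycle of length $k+2=m$ and contraction $\theta=t/s$.

Since $t'>1$, we have $u_k>2$, that is, $t>2^{1/q}\sigma^k$. Now $2^{1/q}(1-1.2/m)\ge q/m$, and $\sigma^{-j}>s_1\sigma W$ by the choice of $j$. With (12),

$$\theta>\frac qm\,\sigma^{k-j}>\frac qm\,s_1\sigma^{k+1}W=DGW.\qquad\square$$

## 5. The best constant

### 5.1. Multiplicities up to eleven

Table 1 gives the optimal constants and rates. Its last four columns, used in the proof, are values of closed formulas, correct to within 0.001.

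**Table 1.** Here $H=\sqrt{G_m(1-C^3)}$ and $E=(1+\kappa)p(C^{7/3})+G_m^{1/3}$.

| $m$ | $G_m$ | $C_m$ | $B(s_0)/G_m^2$ | $A(s_1)/G_m$ | $H$ | $E$ |
|---|---|---|---|---|---|---|
| 2 | 0.2500 | 0.2500 | 0.568 | 0.540 | 0.496 | 0.819 |
| 3 | 0.1481 | 0.3849 | 0.673 | 0.423 | 0.374 | 0.802 |
| 4 | 0.1055 | 0.4725 | 0.727 | 0.350 | 0.307 | 0.836 |
| 5 | 0.0819 | 0.5350 | 0.759 | 0.301 | 0.263 | 0.871 |
| 6 | 0.0670 | 0.5824 | 0.781 | 0.265 | 0.232 | 0.901 |
| 7 | 0.0567 | 0.6197 | 0.796 | 0.237 | 0.208 | 0.926 |
| 8 | 0.0491 | 0.6501 | 0.807 | 0.215 | 0.189 | 0.946 |
| 9 | 0.0433 | 0.6754 | 0.815 | 0.197 | 0.173 | 0.963 |
| 10 | 0.0387 | 0.6968 | 0.821 | 0.182 | 0.160 | 0.977 |
| 11 | 0.0350 | 0.7153 | 0.827 | 0.170 | 0.149 | 0.990 |

**Theorem 4.** *For $2\le m\le11$ we have $\rho_m(G_m)=C_m$, and $\rho_m(G)>C_m$ for every $G\ne G_m$.*

**Proof.** Corollary 1 settles $G\ge G_m$, and Lemma 5(b) settles $G\le B(s_0)$. Two ranges remain.

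*Range $B(s_0)<G\le A(s_1)$.* By (11), $\phi_0(s_0)=Cm/(m+s_0)>C^2$. Let $s_+>s_0$ satisfy $\phi_0(s_+)=C^2$. Then $A(s_+)<G_m^2/(1+s_+)$.

For $m\ge3$ we have $s_+>s_0>0.57$, so $A(s_+)<0.64\,G_m^2$. For $m=2$ we have $\phi_0(0.8)>1/16$, so $s_+>0.8$ and $A(s_+)<0.56\,G_m^2$. In both cases Table 1 gives $A(s_+)<B(s_0)$.

Hence $G=A(s)$ for some $s\in[s_1,s_+)$. By (8), $\phi_0(s_1)\ge2^{-1/q}C>C^2$, so $\phi_0(s)>C^2$ by unimodality. Lemma 5(a) gives a rate greater than $C$.

*Range $A(s_1)<G<G_m$.* Let $k$ be the least integer with $k\ge2$ and $U>G_m^{-1/(k+1)}$. If $k\ge3$, minimality gives $G^k\ge G_m^{k+1}$. If $k=2$, Table 1 gives $G>G_mH$. In both cases

$$G^k\ge G_m^{k+1}(1-C^{k+1}).$$

The function $x^q(1-x)$ increases on $[0,q/m]$. So a cycle supplied by Lemma 4 has $\theta>C^{k+1}$, and its rate exceeds $C$.

It remains to check (10). We have $\sigma<C^{1+1/(k+1)}$, so $C\sigma^{k-1}<C^{k+1/3}$. It therefore suffices that

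$$Q(k)=\frac{(1+\kappa)\,p(C^{k+1/3})}{1-G_m^{1/(k+1)}}\le1 .$$

For $k=2$ this follows from $E<1$ in Table 1. Put $L=\log(1/G_m)$ and $\beta=L/(k+1)$. For real $k\ge2$,

$$\frac{Q'(k)}{Q(k)}=-\frac{L/q}{1+C^{k+1/3}}+\frac1L\,\frac{\beta^2}{\mathrm e^\beta-1}\le-\frac L{1.46\,q}+\frac{0.65}L .$$

Here we used $C^{7/3}<0.46$ and $\max_{\beta>0}\beta^2/(\mathrm e^\beta-1)=0.647\ldots$ By (1), $L^2>(1+\log q)^2\ge q$ for $q\le10$. Thus $Q$ decreases. □

### 5.2. A bound for every multiplicity

**Theorem 5.** *For every $m\ge2$ and every $G\in(0,1)$,*

$$\rho_m(G)^{m-1}\ge G_m/2 .$$

**Proof.** We must show that $\rho_m(G)\ge D$. By Theorem 4, (6) and Lemma 5(b),(c), we may assume that $m\ge12$, $U>2$ and $\sigma\ge1/2$. Then

$$G_m<0.032,\qquad C>0.731,\qquad D^{-3}<3.1,\qquad \kappa<1.1 .$$

Put $V=U/2>1$, so that $\sigma=DV^{-1/q}$.

*Case 1: $V\le D^{-2.6}$.* Take $k=\lceil q/3\rceil$, which satisfies $2.6k\le q$. We have

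$$C\sigma^{k-1}\le2^{1/q}D^k\le2^{1/11}(0.016)^{1/3}<0.27 .$$

Since $2.1\,p(0.27)+1/2<1$, Lemma 4 applies. Its cycle has $\theta>\sigma^k=D^kV^{-k/q}\ge D^{k+1}$, as required.

*Case 2: $V>D^{-2.6}$.* We claim that

$$W\ge\max\{V,\ D^{-3}V^{2/q}\}.\tag{13}$$

If $V\ge3$, then $\varepsilon\le4G_m<0.128$, so $W\ge1.77V-1\ge1.43V$. On the other hand, $D^{-3}V^{2/q}\le3.1\cdot3^{-9/11}V<1.3V$.

If $V<3$, then $\varepsilon=G_mU^{2/q}/C<0.7/q$ by (1), while

$$\log V>\frac{2.6}q\log\frac2{G_m}>\frac{10}q .$$

Hence $1+\varepsilon\le V^{0.07}$ and $W\ge2V^{0.93}-1$. On $[1,3]$ we have $2V^{0.93}-1\ge V^{1.34}$: the difference is concave in $V^{0.93}$ and nonnegative at both ends. Finally, $D^{-3}V^{2/q}\le V^{3/2.6+2/11}\le V^{1.34}$. This proves (13).

Since $D^{-3}V^{2/q}=1/(D\sigma^2)$, Lemma 6 applies and gives

$$\rho_m(G)^m>DGW\ge DGV=D^m.\qquad\square\tag{14}$$

### 5.3. Large multiplicities and other consequences

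**Theorem 6.** *As $m\to\infty$,*

$$(\rho_m^*)^{m-1}\sim\frac{G_m}2\sim\frac1{2\mathrm em}.$$

*Any constants $G^{(m)}$ with $\rho_m(G^{(m)})^{m-1}\sim G_m/2$ satisfy $G^{(m)}\sim G_m/2$. Moreover, $\rho_m^*<C_m$ for every $m\ge150$.*

**Proof.** For fixed $U\in(1,2)$, the exponent in Theorem 3 is $O(\log^2m/m)$. Hence $\limsup(\rho_m^*)^q/G_m\le1/U$. Letting $U\to2$ and using Theorem 5 proves the first statement.

Fix $\delta\in(0,1)$. If $U\le2-\delta$, then $\rho_m(G)^q\ge G_m/(2-\delta)$ by (6). Now let $U\ge2+\delta$, with $m$ large. If $\sigma<1/2$, then $\rho_m(G)^q>G_m$ by Lemma 5. Otherwise Case 2 above applies, because $D\to1$, and (14) gives

$$\rho_m(G)^q\ge\rho_m(G)^m>DG_m\Big(\frac1{1+4G_m}-\frac1U\Big)\ge G_m\Big(1-\frac1{2+\delta}-o(1)\Big).$$

All these bounds stay above $G_m/2$ by a fixed factor, which proves the second statement.

For the third, take $U=4/3$ in Theorem 3. By (1), $U/G<4.84m$. It suffices that $\log^2(4.84m)<q\log3\,\log(4/3)$. At $m=150$ the left side is below 44 and the right side is above 47, and their quotient decreases with $m$. □

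**Corollary 2.** *Some constant factor has worst-case rate below $1/2$ if and only if $m\le4$. Moreover, $\log(1/\rho_m^*)\sim(\log m)/m$ as $m\to\infty$.*

**Proof.** For $m\le11$ use Theorem 4 and Table 1. For $m\ge12$, Theorem 5 gives $\rho_m^*\ge D>0.68$. The last statement follows from Theorem 6. □

Although $G_m$ ceases to be optimal for large $m$, it is always a strict local minimizer, and the minimum is very sharp.

**Corollary 3.** *For fixed $m\ge2$, as $G$ increases to $G_m$,*

$$\log\frac{\rho_m(G)}{C_m}\sim\frac{\log^2C_m}{\log\frac1{U-1}} .$$

**Proof.** Theorem 3 gives the upper bound. For the lower one, take the least $k$ with $(1+\kappa)C^k\le1-1/U$. Then (10) holds, and $k\sim\log\frac1{U-1}/\log\frac1C$. Lemma 4 gives $\rho_m(G)\ge\sigma^{k/(k+1)}$, so

$$\log\frac{\rho_m(G)}C\ge\frac{\log(1/C)}{k+1}-\frac{\log U}q .$$

The last term is negligible as $U\to1$. □

## 6. Comparison with published computations

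For $G>G_m$, Corollary 1 suggests that a run ends through its test on $|f|$. With the tolerance $10^{-100}$ used in [5], it should take about $100q/(m\log_{10}(1/G))$ evaluations. Table 2 compares this estimate with the counts in [5, Table 2] for the test functions with $m\ge3$ and root zero. It is only a consistency check.

**Table 2.** Function evaluations. A dash means that $G<G_m$, so the estimate does not apply.

| Function in [5] | $m$ | Illinois, reported | Estimated | GIll01, reported | Estimated |
|---|---|---|---|---|---|
| 53 | 3 | 220 | 221.5 | 54 | — |
| 55 | 4 | 250 | 249.1 | 80 | — |
| 57 | 5 | 262 | 265.8 | 81 | 80.0 |
| 59 | 6 | 276 | 276.8 | 85 | 83.3 |

For $m=2$ the choice $G=0.1$ is far from optimal. Since $A(0.6)<0.1<A(0.5)$, Lemma 5(a) gives $\rho_2(0.1)\ge\sqrt{3/17}>0.42$, against $\rho_2(1/4)=1/4$. For $m=5$ and $m=6$ its rates are 0.562 and 0.631, against the optimal 0.535 and 0.582. By Theorem 1, ABI01 cannot improve on the rates 0.562 and 0.631, because its factors are never below 0.1.

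## 7. Conclusions

We have bounded what a constant scaling factor can achieve, in the worst case, at a sign-changing multiple root. For $m\le11$ the best constant is $(m-1)^{m-1}/m^m$, and for large $m$ it is asymptotically half of that value. No constant matches the rate of bisection once $m\ge5$. For large $m$, even the best one needs about $m\log2/\log m$ times as many evaluations per digit.

If factors may depend on function values but must stay above $\Gamma$, the best rate is exactly $\Gamma^{1/(m-1)}$. Formula (5) attains it when $m$ is known. Superlinear convergence at such a root therefore requires arbitrarily small factors.

The first multiplicity at which $G_m$ stops being optimal lies between 12 and 150. Its value, and the best constant for typical rather than worst-case brackets, remain open.
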